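\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calw}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*{\qeda}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{A matching approach to the stability of Support Vector Machines under subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of B\'arcenas, Gonz\'alez-Lima and Quiroz \cite{BGQ}, according to which a support vector machine (SVM) classifier can be approximated with feasible multipliers on a random subsample. The support vectors are matched to distinct points of the subsample and their multipliers are copied unchanged. No rescaling is needed, so the constant in the theorem can be taken equal to one. It is also shown that the original assumptions contradict each other, and that the weaker ones used in the new proof can be satisfied.
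\end{abstract}

\section{Introduction}

In binary classification, a rule for labeling new points is built from examples $(X_i,y_i)\in\mathbb{R}^d\times\{-1,1\}$, $i\leq n$. Support Vector Machines (\cite{Boser}, \cite{Cortes}) obtain such a rule from a feature map $\phi$, with kernel $K(x,z)=\langle\phi(x),\phi(z)\rangle$, and a cost $C>0$. In the soft margin $L^1$ formulation, one finds a minimizer $(w^*,b^*,\xi^*)$ of
\[
\tfrac12\|w\|^2+C\sum_i\xi_i\qquad\mbox{subject to}\quad
y_i(\langle w,\phi(X_i)\rangle+b)\geq 1-\xi_i,\quad \xi_i\geq0 .
\]
Here $w^*=\sum_i y_i\alpha_i^*\phi(X_i)$, where $\alpha^*$ solves the dual problem
\begin{equation}\label{dual}
\begin{array}{ll}
\underset{\alpha}{\mbox{maximize}} & \sum_i\alpha_i-\frac12\big\|\sum_i y_i\alpha_i\phi(X_i)\big\|^2\\[4pt]
\mbox{subject to} & \sum_i y_i\alpha_i=0,\qquad 0\leq\alpha_i\leq C\ \mbox{ for all } i
\end{array}
\end{equation}
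(see Chapter 6 in \cite{CrisShaw}). A point $x$ receives the label $\sgn F_n(x)$, where
\[
F_n(x)=\sum_i y_i\alpha_i^*K(X_i,x)+b^* .
\]
The examples with $\alpha_i^*>0$ are the \emph{support vectors}.

Since (\ref{dual}) is expensive for large $n$, several authors work with only a part of the data. Balc\'azar, Dai and Watanabe \cite{Balcazar} bring to SVM training the random sampling techniques of combinatorial optimization. Nandan, Khargonekar and Talathi \cite{Nandan} select representative points in each class and transfer the multipliers to them, modifying the upper bounds in (\ref{dual}). Camelo, Gonz\'alez-Lima and Quiroz \cite{Camelo} enlarge the support vector set of a subsample with nearest neighbors. For smooth losses, Vayness and Sangnier \cite{Vayness} obtain the limit law of kernel estimators trained on reweighted subsamples.

The work closest to ours is that of B\'arcenas, Gonz\'alez-Lima and Quiroz \cite{BGQ}. Their Theorem 1 says that, when the support vectors are few, a random subsample carries feasible multipliers that nearly reproduce $F_n/M$, for some $M\geq1$, and hence nearly the same classifier. We prove this theorem by a shorter argument, with $M=1$ and under weaker assumptions. Our comparisons refer to the proof in \cite{BGQ}, the only one known to us. A theorem of the same kind appears in the later article \cite{BGOQ}, whose text was not available to us.

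Section 2 explains how the two arguments differ. Section 3 gives the proof and then examines whether the assumptions can hold. Some conclusions close the paper.

\section{Transferring multipliers to a subsample}

The argument in \cite{BGQ} proceeds in four steps.
\begin{itemize}
\item[(i)] The domain is covered with small cubes. By a union bound and the Borel-Cantelli lemma, each cube eventually contains a subsample point of each class.
\item[(ii)] In each cube, the multipliers of each class are added up and placed on one such point. The error is estimated, cube by cube, by Lipschitz continuity.
\item[(iii)] As the sums may exceed $C$, the solution is divided by a data dependent factor $M$, which must in turn be bounded.
\item[(iv)] The classifiers are compared in two cases, according to the size of the subsample decision function, and the bound on $M$ is used to return to the original scale.
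\end{itemize}

We take from \cite{BGQ} the cubes, the union bound and the use of Lipschitz continuity. The simplification comes from a symmetry: \emph{the constraints in (\ref{dual}) are unchanged when multipliers are permuted within a class}. A relevant cube has a bounded number of support vectors, while its number of subsample points grows with $n$. There is therefore room to give each support vector its own substitute, and feasibility becomes automatic. This removes the sums in (ii) and all of (iii). Step (iv) reduces to the remark that a perturbation of size at most $t$ can change the sign of $F_n$ only where $|F_n|\leq t$.

\section{Theoretical results}

The pairs $(X_i,y_i)$ are i.i.d.\ with law $P$. The law $\mu$ of $X_i$ has compact support $\cals$, and $\eta(x)=\Pr(y_i=1\mid X_i=x)$. The cost $C$, the kernel $K$ and a number $0<\delta\leq1$ are fixed. The subsample is given by a set $\calm$ of $n'=\lceil\delta n\rceil$ indices, chosen independently of the data. We write $\calv_n=\{i:\alpha_i^*>0\}$ and $q=\#\calv_n$. \emph{With high probability} means with probability tending to 1 as $n\to\infty$.

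For a constant $\kappa>0$, let $\calw_n$ be a nonrandom grid of cubes of side
\[
l_n=\kappa(\ln^2n/n)^{1/d}
\]
covering $\cals$, each boundary point being assigned to just one cube. The assumptions of \cite{BGQ} are the following.
\begin{itemize}
\item[(A1)] $K$ is Lipschitz on $\cals$ in each variable, with constant $L$.
\item[(A2)] The probability of indecision $U_n(t)=\mu(x\in\cals:|F_n(x)|\leq t)$ satisfies\\ $\lim_{t\downarrow0}\limsup_nU_n(t)=0$ almost surely.
\item[(A3)] $q\,l_n\to0$ in probability.
\item[(A4)] For some constant $C_1$, with high probability no cube of $\calw_n$ contains more than $C_1$ support vectors.
\item[(A5)] There are constants $a,\gamma,\theta>0$ such that $\mu$ has a bounded density $f\geq a$ on $\cals$; for large $n$, each $V\in\calw_n$ meets $\cals$ in a set of volume at least $\gamma l_n^d$ (weak grid compatibility); and $\theta\leq\eta\leq1-\theta$.
\end{itemize}
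The proof in \cite{BGQ} uses the bounds on $\eta$ on all of $\cals$, and it is remarked there that they are needed only near the support vectors. We allow both this \emph{global form} of (A5) and the \emph{local form}, in which, with high probability, the bounds on $f$ and $\eta$ hold on $V\cap\cals$ for every cube $V$ containing a support vector. In fact, less will suffice.

\begin{definition}
\emph{A \emph{cell} is a set $E=V\times\{y\}$, with $V\in\calw_n$ and $y\in\{-1,1\}$. Given a constant $c>0$, the cell is \emph{heavy} if $P(E)\geq p_n$, where $p_n=c\ln^2n/n$.}
\end{definition}

\noindent Either form of (A5) implies the next condition, with $c=a\gamma\theta\kappa^d$.
\begin{itemize}
\item[(A5$'$)] For some $c>0$, with high probability every pair $(X_i,y_i)$, $i\in\calv_n$, lies in a heavy cell.
\end{itemize}

We begin by finding the substitutes.

\begin{proposition}\label{matching}
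Under (A4) and (A5$\,'$), with high probability there is an injective map $\pi:\calv_n\to\calm$ such that, for all $i\in\calv_n$,
\[
y_{\pi(i)}=y_i\qquad\mbox{and}\qquad\|X_{\pi(i)}-X_i\|\leq\sqrt d\,l_n .
\]
\end{proposition}

\emph{Proof:}
The number $N_E$ of subsample pairs in a cell $E$ is $\mathrm{Bin}(n',P(E))$. If $E$ is heavy, Markov's inequality gives
\[
\Pr(N_E\leq C_1)\leq2^{C_1}\,\E\,2^{-N_E}=2^{C_1}(1-P(E)/2)^{n'}\leq2^{C_1}n^{-(c\delta/2)\ln n}.
\]
Cells are disjoint, so at most $1/p_n=\mathrm{o}(n)$ of them are heavy. Hence, with high probability,
\begin{equation}\label{room}
N_E>C_1\quad\mbox{for every heavy cell }E.
\end{equation}
When this and the events in (A4) and (A5$'$) occur, every cell has at least as many subsample pairs as support vectors. Choose an injection within each cell.
\qeda

\subsection{The stability theorem}

Theorem 1 of \cite{BGQ} asserts the three conclusions below for some $M\geq1$, under (A1)--(A5). It is thus contained in the following statement.

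\begin{theorem}\label{main}
Assume (A1)--(A4) and (A5$\,'$). Let $\epsilon>0$, and let $M\geq1$ be any constant, for instance $M=1$.
\begin{itemize}
\item[(i)] The multipliers $\alpha_i^*/M$ are feasible for (\ref{dual}) and, with the intercept $b^*/M$, they define the classifier $\sgn F_n$.
\item[(ii)] There are multipliers $\beta_\ell^*$, $\ell\in\calm$, feasible for (\ref{dual}) on the subsample, such that, with high probability,
\begin{equation}\label{approx}
\sup_{x\in\cals}\Big|\sum_i y_i\frac{\alpha_i^*}{M}K(X_i,x)-\sum_{\ell\in\calm}y_\ell\beta_\ell^*K(X_\ell,x)\Big|<\epsilon .
\end{equation}
\item[(iii)] For $G_n(x)=\sum_{\ell\in\calm}y_\ell\beta_\ell^*K(X_\ell,x)+b^*/M$, with high probability,
\begin{equation}\label{agree}
\mu\big(x\in\cals:\sgn F_n(x)\neq\sgn G_n(x)\big)<\epsilon .
\end{equation}
\end{itemize}
\end{theorem}

\emph{Proof:}
Dividing all coefficients by $M\geq1$ preserves feasibility and signs, and does not increase the error in (\ref{approx}). This gives (i) and reduces the rest to $M=1$.

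Put $\beta^*_{\pi(i)}=\alpha_i^*$ for $i\in\calv_n$, and $\beta_\ell^*=0$ for the other $\ell\in\calm$. (If $\pi$ does not exist, put $\beta^*=0$.) The nonzero multipliers keep their values and their labels, so $\beta^*$ is feasible. When $\pi$ exists, for every $x\in\cals$,
\begin{equation}\label{error}
|F_n(x)-G_n(x)|\leq\sum_{i\in\calv_n}\alpha_i^*\,\big|K(X_i,x)-K(X_{\pi(i)},x)\big|\leq CL\sqrt d\;q\,l_n .
\end{equation}
By (A3), this proves (ii).

Fix $t>0$. By (\ref{error}), with high probability the two classifiers agree wherever $|F_n|>t$. Using Fatou's lemma,
\[
\limsup_n\Pr\big((\ref{agree})\mbox{ fails}\big)\leq\limsup_n\Pr\big(U_n(t)\geq\epsilon\big)\leq\Pr\big(\limsup_nU_n(t)\geq\epsilon\big).
\]
The right hand side tends to 0 with $t$, by (A2), and (iii) follows.
\qeda

\medskip
This completes the proof of the theorem of \cite{BGQ}, which depends on nothing in the remainder of the paper. We add two observations on the scope of the argument.

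\medskip
\noindent 1. \emph{Assumption (A4) can be dropped if one takes $M=1+\lceil4/\delta\rceil$.} Let $R_E$ count the pairs outside the subsample that fall in a heavy cell $E$. It is independent of $N_E$, and $2^{\delta/4}\leq1+\delta/4$, so
\[
\Pr(\delta R_E/4>N_E)\leq\E\,2^{\delta R_E/4-N_E}\leq\big(1+\tfrac{\delta}{4}P(E)\big)^n\big(1-\tfrac12P(E)\big)^{n'}\leq e^{-\delta np_n/4}.
\]
By the same union bound, with high probability each heavy cell contains at most $MN_E$ pairs of the whole sample. Then $\pi$ can be chosen, within cells, to be at most $M$-to-one. The multipliers $\beta_\ell^*=\sum_{i:\pi(i)=\ell}\alpha_i^*/M$ are feasible, (\ref{error}) holds with $MG_n$ in place of $G_n$, and the proof ends as before.

\medskip
\noindent 2. \emph{The $L^2$ version mentioned in \cite{BGQ} has the same proof.} With the penalty $C\sum_i\xi_i^2$, the dual has no upper bound on $\alpha_i$, and $\sum_i\alpha_i^2/(4C)$ is subtracted from its objective. Comparison with $\alpha=0$ gives $\sum_i(\alpha_i^*)^2\leq4C\sum_i\alpha_i^*$, whence $\sum_i\alpha_i^*\leq4Cq$ by the Cauchy-Schwarz inequality. So (\ref{error}) holds with $4C$ in place of $C$.

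\subsection{Compatibility of the assumptions}

There is a reason to prefer (A5$'$) to (A5). Noise in the labels is known to force many support vectors (Steinwart \cite{Steinwart}), whereas (A3) asks for few. The conflict can be seen directly from the sample compression count of Littlestone and Warmuth \cite{LW}. We use the standard optimality condition \cite{CrisShaw}
\begin{equation}\label{kkt}
\alpha_i^*=0\quad\Longrightarrow\quad y_iF_n(X_i)\geq1 .
\end{equation}

\begin{proposition}\label{many}
If $\theta\leq\eta\leq1-\theta$ on $\cals$ for some $\theta>0$, then $q>n/\ln^2n$ with high probability. In particular, (A3) fails.
\end{proposition}

\emph{Proof:}
Condition on $X_1,\dots,X_n$ and let $k=\lfloor n/\ln^2n\rfloor$. We count the labelings for which $q\leq k$. There are at most $(2n+1)^k$ choices for $\calv_n$ and its labels. Each choice determines $w^*$. Indeed, $\alpha^*$ also solves (\ref{dual}) restricted to $\calv_n$, and two solutions with different vectors $\sum_iy_i\alpha_i\phi(X_i)$ would have a strictly better midpoint. By (\ref{kkt}), the other labels are obtained by comparing $\langle w^*,\phi(X_i)\rangle$ with a threshold, which leaves at most $n+1$ possibilities. Each labeling has conditional probability at most $(1-\theta)^n$, so
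\[
\Pr(q\leq k)\leq(n+1)(2n+1)^k(1-\theta)^n=e^{\mathrm{o}(n)}(1-\theta)^n\to0 .
\]
Finally, $q>n/\ln^2n\geq 1$ implies $q\,l_n>\kappa$.
\qeda

\medskip
Thus, under the global form of (A5), Proposition \ref{many} alone is a second proof of the theorem of \cite{BGQ}, with no grid and no regularity of the kernel. It succeeds, however, only by showing that the statement is vacuous.

The local form of (A5) has the same defect whenever both classes have positive probability. Assume it, together with (A1), (A3) and (A4). With high probability both labels occur, so that $F_n$ is not constant or some $\alpha_i^*>0$, by (\ref{kkt}); in either case some cube contains a support vector. Both cells of that cube are heavy. By (\ref{room}) and (A4), the cube contains points $X_i$ and $X_j$, with labels $1$ and $-1$, that are not support vectors. Then (\ref{kkt}) and (A1) give
\[
2\leq F_n(X_i)-F_n(X_j)\leq CL\sqrt d\;q\,l_n ,
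\]
contradicting (A3).

Condition (A5$'$) avoids this conflict because it concerns only the support vector's own class. For an example, let $X_i$ be uniform on $\cals=[-2,-1]\cup[1,2]$, with $y_i=\sgn X_i$, $K(x,z)=xz$ and $C=1$. Let $r<0<s$ be the sample points nearest to the origin on each side. The solution places the multiplier $2/(s-r)^2\leq1/2$ on each of $r$ and $s$, and zero elsewhere. So $q=2$, and almost surely
\[
F_n(x)=\frac{2x-r-s}{s-r}\longrightarrow x\qquad\mbox{uniformly on }\cals .
\]
Hence (A1)--(A4) hold. Shift the grid so that its vertices are at distance at least $l_n/10$ from the four endpoints of $\cals$, which excludes at most $4/5$ of the shifts. For large $n$, every cell of positive probability then has probability at least $l_n/40$, and (A5$'$) holds with $c=\kappa/40$. Thus the assumptions of Theorem \ref{main} can all be met.

\section{Conclusions}

The stability theorem of \cite{BGQ} has been obtained by copying each multiplier to its own nearby subsample point of the same class. The argument gives $M=1$, preserves the number of nonzero multipliers, and applies under assumptions that are consistent with each other. As in \cite{BGQ}, the multipliers found are feasible for the subsample problem, and no claim is made that they are optimal for it.

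\end{document}
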